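# How Many Boolean Attributes Does an Efficient Algorithm Need to Explain Pairwise Preferences?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Boolean attribute model (BAM), a voter scores an alternative by counting the attributes that the voter cares about and the alternative has. Anzinger et al. (2026) showed that finding a smallest BAM for a profile is NP-hard. We ask how small a model can be found efficiently when $n$ voters and $m$ alternatives admit one with $k$ attributes.

If each voter reports pairwise comparisons (a strict partial order), standard semidefinite rounding finds a BAM with $O(k^2\log(nm))$ attributes in randomized polynomial time. Our main theorem matches this exponent. For every fixed $\varepsilon>0$, finding a BAM with $k^{2-\varepsilon}$ attributes is NP-hard, even when $k\ge (nm)^{1/12}$. The hardness persists if real attributes and weights are allowed, provided the range of the scores is polynomial in $k$ relative to their margin.

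We also treat complete rankings with ties, where the ties must be reproduced. Here $k^2$ Boolean attributes with rational voter weights can be found in polynomial time. Achieving $k^{2-\varepsilon}$ is NP-hard, even with unrestricted real attributes and weights.

## 1 Introduction

If a few hidden attributes drive the preferences of a population, how much of that simplicity can an algorithm recover? Anzinger, Chen, Hatschka, Sorge, and Temper (2026) began the algorithmic study of this question for *Boolean attribute models*. Each alternative *has* some attributes, each voter *cares* about some attributes, and a preference is explained if the preferred alternative has more of the attributes that the voter cares about. They proved that deciding whether three attributes suffice is NP-complete, and they identified several tractable parameterizations.

The uses they describe, such as understanding preferences and asking voters fewer questions, do not need a smallest model. They need a model that is small compared with the number of alternatives. If the truth has $k$ attributes, a model with $k\log(nm)$ attributes would often do, and hardness of the exact problem does not rule this out.

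These uses also call for richer data. In the formal setting of Anzinger et al., each voter reports one strict list, and $k$ attributes cannot explain a list of more than $k+1$ alternatives. A voter who evaluates many more alternatives than there are attributes must leave some pairs uncompared or declare some pairs tied. We study both possibilities.

- With **pairwise comparisons**, each voter reports a strict partial order. The notion of explanation is unchanged: every reported preference must be matched by a higher score.
- With **ties**, each voter reports a complete weak order, and the scores must induce exactly this order.

**Our contribution.** In both settings we prove that a nearly quadratic loss is unavoidable unless P = NP, and we give algorithms with a quadratic loss. Table 1 lists the precise output that each result concerns.

*Table 1: Results for profiles that admit a $k$-BAM. Both hardness results hold for every fixed $\varepsilon>0$, even when $k\ge(nm)^{1/12}$.*

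| Voters report | Found in polynomial time | NP-hard to find |
|---|---|---|
| Pairwise comparisons | A BAM with $O(k^2\log(nm))$ attributes, by a randomized algorithm [T2] | $k^{2-\varepsilon}$ attributes, even real ones, if the score range is bounded [T1] |
| Complete rankings whose ties must be reproduced | $k^2$ Boolean attributes with rational voter weights [T4] | $k^{2-\varepsilon}$ attributes, even unrestricted real ones [T3] |

Theorem 1 is the main result. Since $k$ is polynomially large in it, the theorem also excludes every guarantee of the form $k^{2-\varepsilon}(nm)^{o(1)}$. Reductions that use only lists of length two, such as the coloring reduction of Anzinger et al., cannot show this. Those profiles always have an $O(\log m)$-BAM: give the alternatives distinct sets of equal size, and let each voter care about the set of their top alternative.

Both of our reductions start from a linear system that has either a very sparse solution or no sparse near-solution. Each voter's scores are made to encode a near-solution, and each variable that this solution uses costs about $k$ attributes. The difficulty in Theorem 1 is that comparisons prescribe no numbers and no equalities. The scale, the equations, and the sparsity must all be derived from the small rank of the score matrix.

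**Related work.** Anzinger et al. (2026) is the closest work on BAMs. It does not address approximation. Our lower bounds use partial orders or ties and make no claim about its list format.

The closest published hardness results that we know concern low-rank matrix completion, where the data are numerical. Hardt et al. (2014) and Chawin and Haviv (2025) prove rank gaps that tolerate additive errors. In their statements the ranks are constants, so the gaps do not grow with the input. Arvanitakis, Chatziafratis, and Luo (2026) prove hardness for ordinal embeddings under the Unique Games Conjecture, but their objective is the number of satisfied comparisons.

Theorem 2 combines known tools and is included to show that Theorem 1 is tight. It uses Krivine's rounding as implemented by Alon and Naor (2006). Related conversions from margins to Boolean representations appear in Linial and Shraibman (2009) and Bhattacharjee and Dasgupta (2019).

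Lemma 1 belongs to the line of work on sparse solutions of linear systems (Amaldi and Kann 1998). It links tables of weights by linear constraints and uses sparsity to bound list sizes. This idea comes from recent polynomial-factor hardness proofs for lattices and codes (OpenAI 2026; arXiv:2612.12869). We need a version over the nonnegative reals that tolerates errors, so we prove one. The list bound in that proof is due to Guruswami and Rudra (2008) and Guruswami, Umans, and Vadhan (2009). Lemma 2 combines a reweighting lemma of Cohen et al. (2015) with the Frobenius-norm method for design matrices (Barak et al. 2011).

## 2 Preliminaries

The proof of the result marked (⋆) is in the appendix. For a positive integer $t$, let $[t]=\{1,\dots,t\}$. For a statement $S$, let $[S]$ be its $0/1$ indicator.

**Preference profiles and BAMs.** A *profile* consists of a set $\mathcal C$ of $m$ alternatives, a set $\mathcal V$ of $n$ voters, and a strict partial order $\succ_v$ on $\mathcal C$ for each voter $v$. A score matrix $U\in\mathbb R^{\mathcal V\times\mathcal C}$

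- *explains* the profile if $c\succ_v c'$ implies $U(v,c)>U(v,c')$;
- explains it *exactly* if the converse implication holds too;
- explains it *with range* $\Gamma$ if all entries lie in $[0,\Gamma]$ and $c\succ_vc'$ implies $U(v,c)\ge U(v,c')+1$.

A *$k$-BAM* consists of functions $\mathsf{has}\colon\mathcal C\to2^{[k]}$ and $\mathsf{cares}\colon\mathcal V\to2^{[k]}$ such that the matrix $U(v,c)=|\mathsf{cares}(v)\cap\mathsf{has}(c)|$ explains the profile. It is *exact* if $U$ explains the profile exactly. The score matrix of a $k$-BAM has rank at most $k$ and explains the profile with range $k$.

A model with $R$ real attributes and real voter weights is the same thing as a score matrix of rank at most $R$. We therefore state our lower bounds in terms of rank.

**Fundamental properties.** We reduce from the NP-complete problem RXC3 (Gonzalez 1985). Its input is a family of 3-element sets in which every element occurs exactly three times. The question is whether some subfamily partitions the ground set.

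An *additive system* is a list of triples $e=(e_1,e_2,e_3)$ of variables, read as equations $y_{e_1}+y_{e_2}=y_{e_3}$. Every variable occurs in some equation, and one variable $\mathsf s$ is the *source*. For an assignment $y$, let
$$\operatorname{err}(y)=\sum_e|y_{e_1}+y_{e_2}-y_{e_3}|.$$

**Lemma 1 (⋆).** *Fix $\delta\in(0,1)$. From an RXC3 instance one can compute in polynomial time a power of two $K$, larger than any prescribed constant, and an additive system with at most $K/16$ equations such that the following holds.*

1. *For a yes-instance, some nonnegative integer assignment $y$ has $\operatorname{err}(y)=0$, $y_{\mathsf s}=1$, and $\sum_e(y_{e_1}+y_{e_2}+y_{e_3})\le K^\delta$.*
2. *For a no-instance, every real assignment $y\ge0$ and every set $T$ of at most $K^{1-\delta}$ variables satisfy*
$$y_{\mathsf s}\le K^\delta\Big(\operatorname{err}(y)+\sum_{a\notin T}y_a\Big).$$

The next lemma turns small rank into sparsity. Norms in it are Euclidean.

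**Lemma 2.** *Let $W\subseteq\mathbb R^{\mathcal I}$ be a subspace of dimension at most $R$. Let $J\subseteq\mathcal I$ be a random set that contains each index with probability at most $\tau$, and each pair of distinct indices with probability at most $4\tau^2$. Then there is a fixed set $B\subseteq\mathcal I$ with $\mathbb E|J\cap B|\le4\tau R$ such that, with probability at least $1-64\tau^2R$, every vector $\xi$ supported on $J$ satisfies*
$$\|\xi|_{J\setminus B}\|\le\sqrt2\,\operatorname{dist}(\xi,W).$$

*Proof.* We use Lemma 1 of Cohen et al. (2015). It states that for every $\alpha>0$ there is a diagonal matrix $D$ with entries in $[0,1]$, at most $R/\alpha$ of its diagonal entries different from $1$, such that the orthogonal projection $P$ onto $DW$ has all diagonal entries at most $\alpha$. Take $\alpha=1/4$ and $B=\{i:D_{ii}\ne1\}$. Then $|B|\le4R$, which gives the expectation bound.

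The squared entries of $P$ sum to at most $R$. Hence the squared off-diagonal entries of its $J\times J$ submatrix have expected sum at most $4\tau^2R$. With the stated probability this sum is at most $1/16$, and the submatrix has operator norm at most $1/4+1/4$. In that case $\|PD\xi\|^2\le\frac12\|D\xi\|^2$, and so
$$\|\xi|_{J\setminus B}\|\le\|D\xi\|\le\sqrt2\operatorname{dist}(D\xi,DW)\le\sqrt2\operatorname{dist}(\xi,W).\qquad\square$$

## 3 BAM with Pairwise Comparisons

**General complexity.** We begin with the lower bound.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is an $\varepsilon'>0$ such that, given a profile of strict partial orders and an integer $k\ge(nm)^{1/12}$, it is NP-hard to distinguish the following cases.*

- *The profile has a $k$-BAM.*
- *The profile has no BAM with at most $k^{2-\varepsilon}$ attributes. Moreover, no real matrix of rank at most $k^{2-\varepsilon}$ explains it with range $2^{k^{\varepsilon'}}$.*

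*Proof.* Apply Lemma 1 with a rational $\delta\le\varepsilon/13$. Put
$$L=\lceil K^\delta\rceil,\qquad R=K^{2-2\delta},\qquad k=\lceil40K^{1+5\delta}\rceil,\qquad\varepsilon'=\delta/2,$$
and let $M$ be the least power of two with $M\ge K^{1+4\delta}$. For large $K$ we have $k^{2-\varepsilon}\le R$ and $k^2\le2^{k^{\varepsilon'}}\le2^L$. For no-instances it thus suffices to exclude rank $R$ with range $2^L$. Asymptotic notation below refers to $K\to\infty$.

**Proof outline.** Directions in an affine plane represent variables. A voter is located at a point and sees a variable in the direction from that point to an alternative. A second plane lets the voter see sums of two variables. The construction is repeated on $M$ levels.

Given a score matrix of small rank, we first find a level whose neighbors are close together. We then show that the scores on this level nearly satisfy the equations and are nearly sparse.

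**Labels.** Let $X=\mathbb F_K^2$. The lines of $X$ fall into $K+1$ directions with $K$ lines each. A *label* is a formal sum of variables, possibly the empty sum $0$.

For each equation $e$, reserve four directions $d_e^0,d_e^1,d_e^2,d_e^3$ used by no other equation. Give them the labels $0,e_1,e_2,e_3$, respectively. All remaining directions get label $0$. Write $\lambda(d)$ for the label of $d$.

For distinct $j,x\in X$, let $\sigma_j(x)$ be the direction of the line through them. Put $\sigma_j(j)=*$ and $\lambda(*)=\sum_d\lambda(d)$. If $\ell_d(j)$ denotes the line through $j$ in direction $d$, then for all $x$,
$$\lambda(\sigma_j(x))=\sum_d\lambda(d)\,[x\in\ell_d(j)].\tag{1}$$
For symbols $d,d'$, each a direction or $*$, put $\lambda(d,d')=\lambda(d)+\lambda(d')$. There is one exception for each equation:
$$\lambda(d_e^1,d_e^2)=e_3.$$
At most $3K/16$ directions have a nonzero label. Thus, for every $j$, at least three quarters of the points $x$ have $\lambda(\sigma_j(x))=0$.

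**Alternatives.** There is one special alternative $\top$. For all $p\in[M]$, $x,x'\in X$, and $z\in[K]$, there are alternatives $A_p(x)$, $B_p(x,x')$, and $C_p(x,x',z)$.

**Voters and their preferences.** Let $\chi_1,\dots,\chi_K\colon[K]\to\{\pm1\}$ be the rows of a Hadamard matrix, with $\chi_1$ constant. The voters are the triples $v=(j,j',i)\in X\times X\times\{2,\dots,K\}$. Voter $v$ assigns labels and levels as follows.

| Alternative | Label | Level |
|---|---|---|
| $A_p(x)$ | $\lambda(\sigma_j(x))$ | $p$ |
| $B_p(x,x')$ | $\lambda(\sigma_j(x),\sigma_{j'}(x'))$ | $p$ |
| $C_p(x,x',z)$ | $\lambda(\sigma_j(x),\sigma_{j'}(x'))$ | $p+\chi_i(z)$ |

The order $\succ_v$ is the transitive closure of three rules.

- An alternative $c$ beats $c'$ if $c$ has a higher level and the label of $c'$ is either $0$ or the label of $c$.
- The alternative $\top$ beats every alternative with label $0$.
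- Every alternative with label $\mathsf s$ beats $\top$.

This relation is acyclic. All rules agree with the order that puts label $0$ at the bottom, then $\top$, then the other labels, with both groups sorted by level. The construction takes polynomial time, and $nm\le K^5\cdot3MK^5\le k^{12}$.

**Yes-instances.** Take $y$ from Lemma 1(1), and let $y(\lambda)$ be the value of a label $\lambda$ under $y$. Give score $2M\,y(\lambda)+r$ to an alternative with label $\lambda$ and level $r$, and score $M+2$ to $\top$. All three rules are satisfied. We realize these scores by a BAM, up to a common additive constant.

The nonconstant rows of a Sylvester Hadamard matrix of order $8M$ give at least $K+1$ subsets of $[8M]$ of size $4M$, any two of which share $2M$ elements. For a direction $d$, take $8M$ new attributes. Assign one of these subsets to each line in direction $d$, and keep one spare subset. A voter $(j,j',i)$ cares about the subset of $\ell_d(j)$. An alternative with first point $x$ has the subset of $\ell_d(x)$, and $\top$ has the spare subset.

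This gadget contributes $2M+2M[x\in\ell_d(j)]$ to the score, and $2M$ for $\top$. Use $y(\lambda(d))$ copies of it for each $d$. Do the same for $j'$ and $x'$, giving the spare subset to $\top$ and to all $A_p(x)$. By (1) and $y_{e_1}+y_{e_2}=y_{e_3}$, this realizes the term $2M\,y(\lambda)$ with at most $16MK^\delta$ attributes.

For the levels, add $M+2$ attributes that all voters care about. Give $p$ of them to $A_p$ and $B_p$, give $p-1$ to $C_p$, and give all to $\top$. For each $i$, add two attributes that exactly the voters with third component $i$ care about, and give them to the alternatives $C_p(x,x',z)$ with $\chi_i(z)=1$. The total number of attributes is at most $16MK^\delta+M+2+2K\le k$.

**No-instances: two consequences of small rank.** For functions on $X$, on $[K]$, and on their products, we use the inner product $\langle f,g\rangle=\mathbb E[fg]$ under the uniform measure. On each factor, $P_0$ denotes the projection onto the constants.

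For a line $\ell$, define
$$\phi_\ell=\frac{K\mathbf 1_\ell-1}{\sqrt{K-1}},\qquad\phi_{j,d}=\phi_{\ell_d(j)}.$$
These are unit vectors of mean zero. Nonparallel lines give orthogonal vectors, and distinct parallel lines give inner product $-1/(K-1)$. So each direction gives a regular simplex in a space of dimension $K-1$, and these $K+1$ orthogonal spaces span all functions of mean zero. Therefore
$$\sum_\ell\phi_\ell\phi_\ell^{*}=\frac K{K-1}(\mathrm{Id}-P_0).\tag{2}$$

Conditional expectation given $\sigma_j$ is the operator $P_0+P_j$, where $P_j=\sum_d\phi_{j,d}\phi_{j,d}^*$. Indeed, both are orthogonal projections onto the same space of dimension $K+2$. Conditional expectation given $\chi_i$ is $P_0+P_i'$, where $P'_i=\chi_i\chi_i^*$. For a uniformly random voter, the projections $P_j,P_{j'},P'_i$ are independent. Each has expectation $(\mathrm{Id}-P_0)/(K-1)$ on its factor.

Also, if $\bar u(d)$ is the mean of a function $u$ over $\{x:\sigma_j(x)=d\}$, then any two directions satisfy
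$$\langle u,\phi_{j,d}-\phi_{j,d'}\rangle=\frac{\sqrt{K-1}}K\big(\bar u(d)-\bar u(d')\big).\tag{3}$$

On $X\times X\times[K]$, expand the identity into the eight tensor products whose factors are $P_0$ or $\mathrm{Id}-P_0$. Let $\Pi$ be the sum of those with at least two factors $\mathrm{Id}-P_0$. Thus $\Pi$ removes the part of a function that is a sum of one-variable functions.

**Claim 1.** *Let $(u_v)_{v\in\mathcal V}$ be functions on $X\times X\times[K]$ that span a space of dimension at most $R$. Let $\bar u_v$ be the conditional expectation of $u_v$ given $(\sigma_j(x),\sigma_{j'}(x'),\chi_i(z))$. For a uniformly random voter $v$, the following holds.*

1. *With probability $1-O(R/K^2)$, we have $\|\Pi\bar u_v\|\le\frac1{12}\|u_v-\bar u_v\|$.*
2. *Fix pairs of directions $(d_e,d'_e)$ such that the $d_e$ are distinct and the $d'_e$ are distinct. Put $\theta_e=\phi_{j,d_e}\otimes\phi_{j',d'_e}\otimes1$. With probability $1-O(\sqrt R/K)$, we have $\sum_e|\langle u_v,\theta_e\rangle|\le\|\Pi u_v\|$.*

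*Proof.* Let $P$ be the orthogonal projection onto the span of all $\Pi u_v$.

For (1), let $Q_v$ be the product of $\Pi$ with the conditional expectation for $v$. These two projections commute, and $\mathbb EQ_v\preceq(K-1)^{-2}\mathrm{Id}$. Hence $\mathbb E\operatorname{tr}(Q_vP)\le R/(K-1)^2$. By Markov's inequality, with the stated probability we have $\|Q_vP\|_{\rm op}^2\le\operatorname{tr}(Q_vP)\le1/169$. Then
$$\|\Pi\bar u_v\|=\|Q_v\Pi u_v\|\le\tfrac1{13}\|\Pi u_v\|\le\tfrac1{13}\big(\|\Pi\bar u_v\|+\|u_v-\bar u_v\|\big),$$
which gives (1).

For (2), put $\Sigma_e=\mathbb E\,\theta_e\theta_e^*$ and $\Sigma=\sum_e\Sigma_e$. Then $\Sigma\preceq\mathbb E[P_j\otimes P_{j'}\otimes P_0]\preceq(K-1)^{-2}\mathrm{Id}$. The lines through a random point in two different directions are independent. So $\theta_e$ and $\theta_f$ are independent for $e\ne f$, and
$$\mathbb E\sum_e\langle P\theta_e,\theta_e\rangle\le\frac R{(K-1)^2},\qquad\mathbb E\sum_{e\ne f}\langle P\theta_e,\theta_f\rangle^2\le\operatorname{tr}(P\Sigma P\Sigma)\le\frac R{(K-1)^4}.$$
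There are at most $K+1$ indices $e$. By Cauchy–Schwarz, $\sum_{e,f}|\langle P\theta_e,\theta_f\rangle|$ has expectation $O(\sqrt R/K)$, so it is at most $1$ with the stated probability. In that case $\|P\sum_es_e\theta_e\|\le1$ for all signs $s_e$. Since $\Pi\theta_e=\theta_e$,
$$\sum_es_e\langle u_v,\theta_e\rangle=\Big\langle\Pi u_v,\,P\sum_es_e\theta_e\Big\rangle\le\|\Pi u_v\|.\qquad\diamond$$

Now suppose that the RXC3 instance is a no-instance, and that a matrix $U$ of rank at most $R$ explains the profile with range $2^L$. We derive a contradiction in four steps.

For a given voter, the *tier* $(\lambda,r)$ consists of the alternatives with label $\lambda$ and level $r$. Its *width* $\operatorname{wd}(\lambda,r)$ is its largest score minus its smallest score. Let $o_r$ be the smallest score in tier $(0,r)$. These quantities depend on the voter.

**Step 1: choosing a level.** The numbers $H_r=U(v,\top)-o_r$ decrease with $r$ and lie in $[1,2^L]$. By telescoping,
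$$\sum_{2L<p\le M-2L}\log_2\frac{H_{p-2L}}{H_{p+2L}}\le4L^2.$$
For each voter, at least half of these summands are therefore $O(L^2/M)$. Hence we can fix one level $p$ such that at least half of the voters satisfy
$$1\le\omega:=o_{p+2L}-o_{p-2L}=O(L^2/M)\,H_p.\tag{4}$$

Below we use Claim 1(1) $O(L)$ times, Claim 1(2) four times, and Lemma 2 once, together with Markov's inequality. Each use concerns a fixed set of columns of $U$. The total failure probability is $O(K^{-\delta})$. We fix a voter $v=(j,j',i)$ who satisfies (4) and for whom none of these uses fails.

**Step 2: the tiers on level $p$ are thin.** Put
$$w_r^2=\mathbb E_{x,x'}\operatorname{wd}\big(\lambda(\sigma_j(x),\sigma_{j'}(x')),r\big)^2.$$
We show that $w_p\le3\omega$.

Let $|r-p|<L$, and let $u(x,x',z)=U(v,C_r(x,x',z))$. Then $\|u-\bar u\|\le\max(w_{r-1},w_{r+1})$. Write
$$\bar u=f(x,x')+\tfrac12g(x,x')\chi_i(z).$$
Here $g(x,x')$ is an average of scores on level $r+1$ minus an average of scores on level $r-1$, all with the same label. The tier with that label on level $r$ lies between these averages. Thus $g$ is at least the width of that tier, and $w_r\le\|g\|$.

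The function $\frac12(g-\mathbb Eg)\otimes\chi_i$ is an orthogonal component of $\Pi\bar u$. By Claim 1(1),
$$\|g-\mathbb Eg\|\le\tfrac16\max(w_{r-1},w_{r+1}).$$
At least half of the pairs $(x,x')$ have label $0$, and on them $g\le o_{r+2}-o_{r-1}\le\omega$. Hence $\mathbb Eg\le\omega+\sqrt2\|g-\mathbb Eg\|$, and
$$w_r\le\|g\|\le\omega+3\|g-\mathbb Eg\|\le\omega+\tfrac12\max(w_{r-1},w_{r+1}).$$
All widths are at most $2^L$. Iterating $L$ times gives $w_p\le2\omega+1\le3\omega$.

**Step 3: the equations nearly hold.** For each variable $a$, let $y_a$ be the smallest score in tier $(a,p)$ minus $o_{p-1}$. The preference rules give
$$y\ge0\qquad\text{and}\qquad y_{\mathsf s}\ge H_p.\tag{5}$$

For a direction $d$, put $\eta_d=\operatorname{wd}(\lambda(d),p)$ if $\lambda(d)\ne0$, and $\eta_d=\omega$ otherwise. Every score in tier $(\lambda(d),p)$ is within $\eta_d$ of $o_{p-1}+y(\lambda(d))$. The pairs $(x,x')$ with $\sigma_j(x)=d$ and $\lambda(\sigma_{j'}(x'))=0$ have label $\lambda(d)$ and measure at least $1/(2K)$. By Step 2,
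$$\sum_d\eta_d\le2Kw_p+(K+1)\omega=O(K\omega).\tag{6}$$

Let $u(x,x',z)=U(v,B_p(x,x'))$. We have $\|u-\bar u\|\le w_p$, so Claim 1(1) gives $\|\Pi u\|=O(\omega)$. For each equation $e$, define
$$\Delta_e=\bar u(d_e^1,d_e^2)-\bar u(d_e^1,d_e^0)-\bar u(d_e^0,d_e^2)+\bar u(d_e^0,d_e^0).$$
The four terms have labels $e_3,e_1,e_2,0$. Thus $\Delta_e$ differs from $y_{e_3}-y_{e_1}-y_{e_2}$ by at most $\sum_{h=0}^3\eta_{d_e^h}$.

Applying (3) in both planes gives
$$\Delta_e=\frac{K^2}{K-1}\big\langle u,\ (\phi_{j,d_e^1}-\phi_{j,d_e^0})\otimes(\phi_{j',d_e^2}-\phi_{j',d_e^0})\otimes1\big\rangle.$$
Expand this product into four terms, and apply Claim 1(2) to each term as $e$ varies. We obtain $\sum_e|\Delta_e|=O(K)\|\Pi u\|=O(K\omega)$. Together with (6), this yields
$$\operatorname{err}(y)=O(K\omega).\tag{7}$$

**Step 4: the assignment is nearly sparse.** Let $u(x)=U(v,A_p(x))$ and $\zeta_d=\langle u,\phi_{j,d}\rangle$. The conditional expectation of $u$ given $\sigma_j$ is $\bar u=\mathbb Eu+\sum_d\zeta_d\phi_{j,d}$. Restricting the definition of $w_p$ to points $x'$ with label $0$ shows that $\|u-\bar u\|^2\le2w_p^2$.

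Let $F$ map a function $f$ on $X$ to the vector $(\langle f,\phi_\ell\rangle)_\ell$, indexed by all lines and equipped with the Euclidean norm. By (2), $F$ has operator norm at most $\sqrt2$. Let $\mathbf 1_d$ be the indicator vector of the lines in direction $d$. Let $W$ be spanned by all $\mathbf 1_d$ and by the images under $F$ of all voters' score functions on $A_p$. Then $\dim W\le R+K+1=O(R)$.

Let $\xi$ have entry $\frac K{K-1}\zeta_d$ at $\ell_d(j)$ for each $d$, and entry $0$ elsewhere. The inner products of the $\phi_\ell$ give
$$F\bar u=\xi-\sum_d\frac{\zeta_d}{K-1}\mathbf 1_d.$$
Therefore $\operatorname{dist}(\xi,W)\le\|F(u-\bar u)\|=O(\omega)$.

Apply Lemma 2 with $\tau=1/K$, where $J$ is the set of lines through a random point. Let $T_0$ be the set of directions $d$ with $\ell_d(j)\in B$. Its expected size is $O(K^{1-2\delta})$. By our choice of voter,
$$|T_0|\le K^{1-\delta}\qquad\text{and}\qquad\sum_{d\notin T_0}\zeta_d^2=O(\omega^2).$$

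At least $K/2$ directions outside $T_0$ have label $0$. One of them, say $d_0$, has $|\zeta_{d_0}|=O(\omega/\sqrt K)$. By (3) and Cauchy–Schwarz,
$$\sum_{d\notin T_0}|\bar u(d)-\bar u(d_0)|=O(\sqrt K)\sum_{d\notin T_0}|\zeta_d-\zeta_{d_0}|=O(K\omega).$$
Moreover, $y(\lambda(d))\le|\bar u(d)-\bar u(d_0)|+\eta_d+\omega$.

Let $T$ be the set of variables that label a direction in $T_0$. Every other variable labels a direction outside $T_0$. With (6) we get
$$\sum_{a\notin T}y_a=O(K\omega).\tag{8}$$

By (7), (8), and Lemma 1(2), we have $y_{\mathsf s}=O(K^{1+\delta}\omega)$. By (4) and (5), we have $y_{\mathsf s}=\Omega(M\omega/L^2)=\Omega(K^{1+2\delta}\omega)$. For large $K$ this is a contradiction. $\square$

**Tractability results.** The exponent in Theorem 1 is attained.

**Theorem 2.** *Given a profile of strict partial orders that has a $k$-BAM, a BAM with $O(k^2\log(nm))$ attributes can be found in randomized polynomial time.*

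*Proof.* We may assume $k\le m^2$. Indeed, give each alternative $m$ private attributes, and let each voter care about as many of them as a linear extension of their order requires.

Consider unit vectors $a_v,b_c$ with $\langle a_v,b_c-b_{c'}\rangle\ge1/k$ whenever $c\succ_vc'$. Such vectors exist: divide the incidence vectors of a $k$-BAM by $\sqrt k$, and pad them to unit length with one new coordinate for voters and another for alternatives. Semidefinite programming finds unit vectors with margin at least $1/(2k)$.

Given unit vectors, Krivine's rounding (Alon and Naor 2006) samples signs $s_v,s_c$ in polynomial time such that
$$\mathbb E[s_vs_c]=\tfrac2\pi\ln(1+\sqrt2)\,\langle a_v,b_c\rangle,$$
up to any prescribed inverse-polynomial error. For each independent sample, create two attributes named $+1$ and $-1$. Voter $v$ cares about $s_v$, and alternative $c$ has $s_c$.

A sample contributes $(1+s_vs_c)/2$ to the score. For each comparison, it therefore adds to the score difference a number in $[-1,1]$ with mean $\Omega(1/k)$. By Hoeffding's inequality and a union bound, $O(k^2\log(nm))$ samples explain all of the at most $nm^2$ comparisons with probability at least $2/3$. $\square$

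**Corollary 1.** *Consider profiles of strict partial orders, and let $k$ be the minimum number of attributes of a BAM. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the least $\alpha$ for which a randomized polynomial-time algorithm can guarantee a BAM with $k^\alpha\operatorname{polylog}(nm)$ attributes is $\alpha=2$. Approximating $k$ within a factor $(nm)^{1/13}$ is NP-hard.*

*Proof.* In Theorem 1, every polylogarithmic factor is $k^{o(1)}$. For the last statement, take $\varepsilon=1/13$. $\square$

## 4 BAM with Ties

We now assume that each voter partitions all alternatives into linearly ordered *tiers*, and we ask for exact explanations. No comparison is missing in this setting.

**General complexity.** Here the lower bound needs no restriction on the range.

**Theorem 3.** *For every $\varepsilon\in(0,1)$, given a profile of complete rankings with ties and an integer $k\ge(nm)^{1/12}$, it is NP-hard to distinguish the following cases.*

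- *The profile has an exact $k$-BAM.*
- *No real matrix of rank at most $k^{2-\varepsilon}$ explains the profile exactly.*

*Proof.* Apply Lemma 1 with a rational $\delta\le\varepsilon/13$. Put $M=\lceil K^{1+\delta}\rceil$, $k=\lceil K^{1+4\delta}\rceil$, and $R=K^{2-2\delta}$. For large $K$ we have $k^{2-\varepsilon}\le R$.

**Gaps and tests.** We lay out a sequence of labeled *gaps*, consisting of the following blocks:

- for each equation $e$, four gaps labeled $e_1,e_2,e_3,0$;
- for each variable $a$, two gaps labeled $0,a$;
- a final block of $M+1$ gaps labeled $0$.

Let $h$ be the number of gaps. Given numbers $z_0<\dots<z_h$, gap $i$ has length $z_i-z_{i-1}$. The *hard tests* require the following.

- Any two gaps with the same label have equal length.
- In the block of an equation, the first two gaps have the same total length as the last two.
- The final block is as long as a fixed gap labeled $\mathsf s$.

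The *soft test* of a variable requires that the two gaps in its block have equal length.

We write each test as a map $t\colon\{0,1\}^2\to\{0,\dots,h\}$ with the requirement
$$\Delta_t(z):=z_{t(1,1)}-z_{t(1,0)}-z_{t(0,1)}+z_{t(0,0)}=0.$$
For a soft test on gaps $i$ and $i+1$, we take $t(b,b')=i-1+b+b'$.

Let $Q$ be the least power of two with $Q^2\ge8K^{1+2\delta}$, and let $X=\mathbb F_Q^2$. For a hard test, let $\pi_t$ be the identity on $X$. Give the soft tests distinct pairs $(\alpha_t,\beta_t)\in X$, and for them put
$$\pi_t(j_1,j_2)=j_2+\alpha_tj_1+\beta_tj_1^2.$$
For a soft test, every fiber of $\pi_t$ has $Q$ points. Fibers belonging to different soft tests share at most two points.

**Alternatives.** These are the triples $(t,x,x')$, where $t$ is a test and each of $x,x'$ is a value of $\pi_t$ or a special symbol $\bot$.

**Voters and their preferences.** The voters are the pairs $(j,j')\in X^2$. Such a voter places $(t,x,x')$ in tier $t(b,b')$, where
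$$b=[x=\pi_t(j)],\qquad b'=[x'=\pi_t(j')],$$
and prefers higher tiers. Every tier is nonempty. We have $nm=O(h^2Q^8)=O(K^{6+10\delta})$, so $nm\le k^{12}$ for large $K$.

**Yes-instances.** Take $y$ from Lemma 1(1). Put $z_0=0$. Give length $1$ to gaps labeled $0$ and length $1+My_a$ to gaps labeled $a$. All hard tests hold, at most $K^\delta$ soft tests fail, and $z_h\le h+2MK^\delta\le Q^2$. It suffices to realize the scores
$$z_{t(b,b')}=z_{t(0,0)}+(z_{t(1,0)}-z_{t(0,0)})\,b+(z_{t(0,1)}-z_{t(0,0)})\,b'+\Delta_t(z)\,bb',\tag{9}$$
up to a summand that depends only on the voter.

We use the following gadget. Suppose that voters and alternatives have keys from a set of size $Q^2$, and that each alternative $c$ has an integer $\kappa(c)$ with $|\kappa(c)|\le Q^2$. We claim that $O(Q^2\log Q)$ attributes realize $\kappa(c)\cdot[\text{the keys agree}]$, up to a summand that depends only on the voter.

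Write $\kappa(c)=\sum_{i=0}^{2\log_2Q}\kappa_i(c)2^i$ with $\kappa_i(c)\in\{0,\pm1\}$. Let $G_i$ be the block-diagonal $Q^2\times Q^2$ matrix with Hadamard blocks of order $2^i$, so that $G_iG_i^{\mathsf T}=2^i\mathrm{Id}$. Give each voter the concatenation of the rows of the $G_i$ indexed by their key. Do the same for each alternative $c$, multiplying the row of $G_i$ by $\kappa_i(c)$. The inner products are as required. Each coordinate costs four attributes, because for $r,s\in\{0,\pm1\}$,
$$rs+|r|=[r=1][s\ge0]+[r=1][s=1]+[r=-1][s\le0]+[r=-1][s=-1].$$

We now realize the terms of (9).

- The first term needs $Q^2$ attributes that all voters care about.
- For soft tests, the coefficients of $b$ and $b'$ are $1$. One attribute for each value of $j$ and one for each value of $j'$ realize these terms for all soft tests together.
- For hard tests, two gadgets realize the terms with $b$ and $b'$. The voter keys are $j$ and $j'$, respectively.
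- Each failed soft test needs one gadget for its last term, with voter key $(\pi_t(j),\pi_t(j'))$.

In each gadget, alternatives that are not involved get $\kappa(c)=0$. The total is $O(K^\delta Q^2\log Q)$, which is at most $k$ for large $K$.

**No-instances.** Suppose that a matrix $U$ of rank at most $R$ explains the profile exactly. Then each voter $v$ has tier scores $z^v_0<\dots<z^v_h$. Apply to the rows of $U$ the linear map
$$(Fu)_{(t,x,x')}=u(t,x,x')-u(t,x,\bot)-u(t,\bot,x')+u(t,\bot,\bot)\qquad(x,x'\ne\bot).$$
The image of row $v=(j,j')$ has entry $\Delta_t(z^v)$ at $(t,\pi_t(j),\pi_t(j'))$ for each $t$, and is zero elsewhere.

A voter who fails a hard test has a nonzero entry in a coordinate where all other voters have zero. The rows of such voters are linearly independent, so there are at most $R=o(Q^4)$ of them.

Consider any other voter, and scale their scores so that gaps labeled $0$ have length $1$. Let $y_a>0$ be the common length of the gaps labeled $a$. Each equation has error exactly $1$, and $y_{\mathsf s}=M+1$. Let $T$ be the set of variables whose soft test fails. Then $y_a=1$ outside $T$. If $|T|\le K^{1-\delta}$, Lemma 1(2) gives $M+1\le K^\delta(K/16+3K/16)$, which is false. So almost every voter fails more than $K^{1-\delta}$ soft tests.

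Now keep only the coordinates of soft tests, and let $W$ be the span of the resulting rows. For a random voter, let $J=\{(t,\pi_t(j),\pi_t(j')):t\text{ soft}\}$. By the properties of the fibers, Lemma 2 applies with $\tau=Q^{-2}\le1/K$. Each row lies in $W$, so almost every row is supported on $J\cap B$. This set has expected size at most $4K^{1-2\delta}$. By Markov's inequality, almost every voter fails at most $K^{1-\delta}$ soft tests, a contradiction. $\square$

**Tractability results.** If voters may weight the attributes, a greedy algorithm matches Theorem 3. Its guarantee does not depend on $n$ or $m$.

**Theorem 4.** *Given a profile of complete rankings with ties that has an exact $k$-BAM, one can compute in polynomial time at most $k^2$ Boolean attributes and rational weights for each voter such that the weighted scores explain the profile exactly.*

*Proof.* View an attribute as a subset of $\mathcal C$. Start with no attributes, and process the voters one by one. For voter $v$, use linear programming to check whether some weighting of the current attributes induces exactly the ranking of $v$.

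If there is none, add one attribute for each tier of $v$ except the lowest, consisting of all alternatives in that tier or above. These attributes explain $v$ exactly. There are at most $k$ of them, since $v$ has at most $k+1$ tiers. Earlier voters give them weight zero.

Let $W$ be the span of the current attribute vectors and the all-ones vector. Let $W^*$ be the row space of the score matrix of an exact $k$-BAM. If $v$ triggers an addition, the row of $v$ in this matrix lies outside $W$ before the addition and inside $W$ after it. So $\dim(W\cap W^*)$ increases, which can happen at most $k$ times. $\square$

## 5 Conclusion and Open Questions

For pairwise comparisons, a hidden model with $k$ Boolean attributes can be replaced efficiently by one with $O(k^2\log(nm))$ attributes. No smaller exponent is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For complete rankings whose ties must be reproduced, the same exponent governs models with voter weights.

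Three questions remain. First, does Theorem 1 hold for real models of unbounded range? Steps 1 and 2 of its proof use the range bound. Second, can an exact BAM with $k^{O(1)}$ attributes and no weights be found efficiently for rankings with ties? Theorem 3 applies to this problem, but Theorem 4 does not. Third, which natural conditions on the comparisons allow a nearly linear number of attributes?

## A Additional Material for Section 2

### Proof of Lemma 1

We first build a *module*, which is a linear system with one input and many outputs. In a no-instance, a noticeable part of the input must reach outputs outside any given small set. We then compose modules along a tree.

**Parameters.** Fix an integer $t\ge33/\delta$. Let $N\ge2t$ be a power of two that bounds the numbers of sets and elements. We may take $N$ larger than any prescribed constant. Choose a prime $q$ with $N^t\le q\le2N^t$, and a generator $\gamma$ of $\mathbb F_q^*$.

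Regard the incidence vectors of the sets as polynomials $f_1,\dots,f_N$ over $\mathbb F_q$ of degree less than $N$, padding the list with zeros. Let $f^*$ represent the ground set. Since $q>3$, an exact cover exists if and only if $f^*$ is a subset sum of the $f_i$.

Put $\Omega=\mathbb F_q^t$. For $\beta\in\mathbb F_q$ and $\alpha\in\mathbb F_q^{9t}$, define the linear maps
$$g_\beta(f)=\big(f(\beta),f(\gamma\beta),\dots,f(\gamma^{t-1}\beta)\big),\qquad h_\alpha(f)=\big(f(\alpha_1),\dots,f(\alpha_{9t})\big).$$
Let $\varphi_{\alpha\beta}=(h_\alpha,g_\beta)$. It takes values in $G=\mathbb F_q^{9t}\times\Omega$.

The first claim is the known list-recovery bound for folded Reed–Solomon codes. We include its short proof.

**Claim 2.** *Let $T\subseteq\Omega$ with $|T|<q^{t-2}$. Let $S$ be the set of polynomials $f$ of degree less than $N$ such that $g_\beta(f)\in T$ for at least $q/2$ values of $\beta$. Then $|S|<q^t$.*

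*Proof.* Put $D=\lceil q/(2tN)\rceil$. Then $D\le q$ and $D^t\ge(q/N^2)^t\ge q^{t-2}>|T|$. So some nonzero polynomial $P$ in $t$ variables, of degree less than $D$ in each, vanishes on $T$.

For $f\in S$, the polynomial $P(f(Y),f(\gamma Y),\dots,f(\gamma^{t-1}Y))$ has degree less than $q/2$ and at least $q/2$ roots. Hence it is zero.

The polynomial $Y^{q-1}-\gamma$ is irreducible over $\mathbb F_q$ (Guruswami and Rudra 2008). In the field $\mathbb F_q[Y]/(Y^{q-1}-\gamma)$ we have $Y^q=\gamma Y$, and so $f(\gamma^iY)=f^{q^i}$. The elements of $S$ are therefore distinct roots of $P(Z,Z^q,\dots,Z^{q^{t-1}})$. As $D\le q$, this polynomial is nonzero and has degree less than $q^t$. $\diamond$

**The module.** Take a complete binary tree with leaves $1,\dots,N$. A *table* on a set is a family of variables indexed by that set. We treat tables as measures.

For all $\alpha$, $\beta$, and nodes $u$, create tables $\mu_u^{\alpha\beta}$ on $G$, $\rho_u^\alpha$ on $\mathbb F_q^{9t}$, and $\nu_u^\beta$ on $\Omega$. For inner nodes, also create a table $\pi_u^{\alpha\beta}$ on $G^2$. There is one input $y_{\rm in}$, and there is an output $y_w$ for each $w\in\Omega$. We impose the following equations entry by entry.

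- **(E1)** At leaf $i$, the table $\mu_i^{\alpha\beta}$ vanishes outside $\varphi_{\alpha\beta}(\{0,f_i\})$. At the root, the entry of $\mu^{\alpha\beta}$ at $\varphi_{\alpha\beta}(f^*)$ equals $y_{\rm in}$.
- **(E2)** If $u$ has children $u_1,u_2$, then the two marginals of $\pi_u^{\alpha\beta}$ are $\mu_{u_1}^{\alpha\beta}$ and $\mu_{u_2}^{\alpha\beta}$. Its image under addition $G^2\to G$ is $\mu_u^{\alpha\beta}$.
- **(E3)** The two marginals of $\mu_u^{\alpha\beta}$ are $\rho_u^\alpha$ and $\nu_u^\beta$.
- **(E4)** $y_w=\sum_{u,\beta}\nu_u^\beta(w)$.

Each equation equates two sums of variables, one of which may be empty. In total there are at most $10Nq^{29t+1}\le q^{30t}$ occurrences of variables.

An exact cover assigns to each node the sum of the chosen $f_i$ below it. Make each table a point mass of size $y_{\rm in}$ at the corresponding image of these sums. This solves the module for any input $y_{\rm in}\ge0$. The sum of the outputs is at most $2Nq\,y_{\rm in}$, and so is each side of each equation.

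**Claim 3.** *In a no-instance, consider a nonnegative assignment to the module whose absolute equation errors sum to $\eta$. Then every $T\subseteq\Omega$ with $|T|<q^{t-2}$ satisfies*
$$y_{\rm in}\le q\,\theta,\qquad\text{where }\theta=\eta+\sum_{w\notin T}y_w.$$

*Proof.* Take $S$ from Claim 2. For a leaf $i$, put $S_i=\{0,f_i\}$. For an inner node $u$ with children $u_1,u_2$, put
$$C_u=S_{u_1}+S_{u_2},\qquad S_u=C_u\cap S.$$
Every member of $S_u$ is a subset sum of the polynomials below $u$. Also $|C_u|\le q^{2t}$.

Two distinct polynomials collide under a random $h_\alpha$ with probability at most $(N/q)^{9t}\le q^{-9t/2}$. The sets $C_u\cup\{f^*\}$ contain at most $Nq^{4t}$ pairs in total. We can therefore fix $\alpha$ such that $h_\alpha$ is injective on each of these sets. We omit $\alpha$ from now on. Define
$$b_u=\max_\beta\mu_u^\beta\big(G\setminus\varphi_\beta(S_u)\big).$$
By (E1), $b_u\le\theta$ at the leaves.

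Let $u$ be an inner node, and put $b'=b_{u_1}+b_{u_2}+\theta$. By (E2) and linearity of $\varphi_\beta$, each $\mu_u^\beta$ has mass at most $b'$ outside $\varphi_\beta(C_u)$. By (E3), (E4), and nonnegativity, it has mass at most $\theta$ on points whose second component lies outside $T$.

Fix $\beta_0$. For $f\in C_u$, let $\psi(f)$ be the mass of $\mu_u^{\beta_0}$ on points with first component $h(f)$. For each $\beta$, put
$$Z_\beta=\{f\in C_u:g_\beta(f)\notin T\}.$$
By injectivity of $h$, a point with first component in $h(Z_\beta)$ either lies outside $\varphi_\beta(C_u)$ or has its second component outside $T$. Such points have mass at most $b'+\theta$ under $\mu_u^\beta$. Transferring this bound to $\beta_0$ by (E3) gives $\psi(Z_\beta)\le b'+2\theta$.

Each $f\in C_u\setminus S$ lies in $Z_\beta$ for more than half of all $\beta$. Averaging yields $\psi(C_u\setminus S)\le2b'+4\theta$. Since $\beta_0$ was arbitrary,
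$$b_u\le3b'+4\theta=3(b_{u_1}+b_{u_2})+7\theta.$$
The tree has height $\log_2N$, so $b_{\rm root}\le\frac{12}5\,6^{\log_2N}\theta\le3N^3\theta$.

In a no-instance, $f^*\notin S_{\rm root}$. By injectivity, $\varphi_\beta(f^*)\notin\varphi_\beta(S_{\rm root})$. Now (E1) gives $y_{\rm in}\le b_{\rm root}+\eta\le4N^3\theta\le q\theta$. $\diamond$

**Composition.** Create a variable $y_w$ for each word $w$ over $\Omega$ of length at most $t$. The empty word is the source. For each word $w$ of length less than $t$, add a fresh module with input $y_w$ whose outputs are the variables of the one-letter extensions of $w$. There are at most $q^{t^2}$ modules.

Consider a no-instance, a nonnegative assignment, and a set $T$ of fewer than $q^{t(t-2)}$ variables. Let $T_t$ consist of the words of length $t$ in $T$. For $i<t$, let $T_i$ consist of the words of length $i$ with at least $q^{t-2}$ extensions in $T_{i+1}$. Then $|T_i|\le|T_{i+1}|/q^{t-2}$, so $T_0$ is empty.

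Let $\eta_i$ be the total error of the modules whose inputs have length $i$. Applying Claim 3 to each word in $\Omega^i\setminus T_i$ gives
$$\sum_{w\in\Omega^i\setminus T_i}y_w\le q\Big(\eta_i+\sum_{w\in\Omega^{i+1}\setminus T_{i+1}}y_w\Big).$$
Consequently,
$$y_{\mathsf s}\le q^t\Big(\sum_i\eta_i+\sum_{a\notin T}y_a\Big).\tag{10}$$

**Equations with three terms.** Replace each equation by two chains, one for each side. A chain consists of equations of the form "partial sum plus next term equals next partial sum", with new variables for the partial sums. The two chains share their initial variable and their final variable. If one side is empty, these two variables coincide.

By telescoping, the error of the original equation is at most the total error of its chains. So (10) holds with $\operatorname{err}(y)$ in place of $\sum_i\eta_i$. The resulting additive system has at most $q^{t^2+30t}$ equations.

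In a yes-instance, set the source to $1$, solve each module as above, and start every chain at $0$. All values are nonnegative integers. The inputs of the modules sum to at most $2(2Nq)^{t-1}$. Therefore
$$\sum_e(y_{e_1}+y_{e_2}+y_{e_3})=2\sum_ey_{e_3}\le4q^{30t}(2Nq)^t\le q^{33t}.$$

Finally, let $K$ be the least power of two with $K\ge16q^{t^2+30t}$. Then $K<q^{t^2+31t}$. Since $\delta t\ge33$, we have
$$K^\delta\ge q^{33t}\qquad\text{and}\qquad K^{1-\delta}<q^{t(t-2)}.$$
Both statements of the lemma follow. As $t$ is a constant, the construction takes polynomial time. $\square$
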